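# The Optimal Cost of Diffusion Sampling under a Third-Derivative Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order samplers for diffusion models are analyzed by linearizing the score. The error is then governed by $C_2$, the mean square of the third derivative of the log-density. A recent analysis of SDE-DPM-2 arrives at $\tilde O(\sqrt{C_2}\,d^{3/2}/\epsilon)$ steps, assuming that the derivatives of the learned score are accurate. Since $C_2$ vanishes on every Gaussian, we ask whether it determines the cost of sampling by itself. We show that it does. With $C_2$ in Frobenius norm and an $L^2$ score error within logarithmic factors of $\epsilon$, reaching Hellinger error $\epsilon$ in high dimension takes $\tilde\Theta(1+\sqrt{C_2}/\epsilon)$ score evaluations. The upper bound uses no derivatives and is polylogarithmic in $d$. The lower bound holds for all adaptive algorithms. If we assume instead that the data are within KL divergence $D$ of an unknown Gaussian, the cost is $\tilde\Theta(1+D/\epsilon^2)$. Both upper bounds follow from one oracle inequality: on every data distribution, score values suffice to compete with the best sampler that has Gaussian transitions.

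## 1 Introduction

Diffusion models generate data by simulating a reverse SDE whose drift contains a learned score. Their cost is the number of score evaluations. The exponential integrator (EI) freezes the score on each step and reaches KL divergence $\epsilon^2$ in $\tilde O(d/\epsilon^2)$ steps (Benton et al., 2024). SDE-DPM-2 (Lu et al., 2022) adds a correction built from stored scores.

Anonymous (n.d.), henceforth *the source paper*, states a discretization error of $C_2d^3T^3/N^2$ for $N$ steps of SDE-DPM-2 over a horizon $T$. Here $C_2$ bounds $\mathbb E\|\nabla^3\log p_t\|^2$. This bound is zero for every Gaussian target. Its proof, however, treats a linearized SDE whose drift contains the Jacobian of the score, and it assumes that this Jacobian is learned accurately. The implemented solver has no Jacobian and is not exact on Gaussians. This suggests a question.

> Can a sampler that sees only $L^2$-accurate score values have a cost controlled by $C_2$ alone? If so, what is the optimal cost?

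Existing guarantees depend on quantities that are large even for Gaussians. Chen et al. (2026) use $\tilde O(d)$ evaluations, with refinements in terms of intrinsic dimension and norms of the denoiser's Jacobian. Xun & Price (2026) prove a lower bound of $\tilde\Omega(\sqrt d)$. Adaptive samplers attain it for sufficiently accurate scores, with steps set by the Frobenius norm of the posterior covariance (Wang & Zhang, 2026; arXiv:2612.31494). For score error $\epsilon_0$, Wang & Zhang find the worst-case cost $\tilde\Theta(\sqrt d+d\epsilon_0^2/\epsilon^2)$. Dimension-free bounds are known for isotropic Gaussian mixtures (Li et al., 2025) and in terms of a support radius (Gatmiry et al., 2026). For a Gaussian with spectrum spread over $[1,2]$, each of these upper bounds is polynomial in $d$ or does not apply.

Other work supplies the sampler with derivatives. Yu & Yu (2025) study local linearization with estimated Hessians. Reeves & Pfister (2025) and Akhtar et al. (2026) match the covariance of each reverse step. The latter prove an $O(R^6/N^2)$ path KL bound for support radius $R$, and implement the step with Jacobian-vector products of the denoiser.

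**Our Contributions**

1. We give a sampler that uses polylogarithmically many score values per step. Up to logarithms, its squared Hellinger discretization error is at most the path KL error of the best Gaussian transitions, with arbitrary state-dependent means and covariances (Theorem 3.1).
2. We bound that benchmark without dimension factors. This gives costs of $\tilde O(1+\sqrt{C_2}/\epsilon)$ and $\tilde O(1+D/\epsilon^2)$ (Theorem 3.2 and Corollary 3.3).
3. We show that both costs are optimal among all algorithms when the score error is comparable to $\epsilon$ (Theorem 3.4). The hard instance adapts a construction of Wang & Zhang (2026). The new step is a sharp estimate of its third derivative, uniform in time.

Section 2 defines the sampler, Section 3 states the results, and Section 4 outlines the proofs. Section 5 treats variance-exploding SDEs, Section 6 gives examples, and Section 7 concludes. Full proofs are in the appendices.

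## 2 Preliminary

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$. Norms of matrices and tensors are Frobenius norms. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants.

### 2.1 Forward Process

The forward process is $dx_t=-x_t\,dt+\sqrt2\,dw_t$ with $x_0\sim p_0$. Let $p_t$ be the law of $x_t$, and put
$$\sigma_t^2=1-e^{-2t},\qquad \gamma(t)=e^{-2t}/\sigma_t^2,\qquad c_t=e^{-t}/\sigma_t^2 .$$
Fix $T\ge1$ and $0<\delta<1$. The target is $p_\delta$.

### 2.2 Backward Process

Indexed by the signal-to-noise ratio, the process $Y_{\gamma(t)}=c_tx_t$ has the law of $Y_\gamma=\gamma x_0+B_\gamma$, where $B$ is an independent Brownian motion. Its drift in its own filtration is
$$m(\gamma,y)=\mathbb E[x_0\mid Y_\gamma=y]=e^t\big(x+\sigma_t^2\nabla\log p_t(x)\big),\qquad x=y/c_t .$$
Substituting a Borel estimate $s(x,t)$ for the score defines $\hat m$. Since $d\gamma/dt=-2c_t^2$,
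$$\int_{\gamma(T)}^{\gamma(\delta)}\mathbb E\|(\hat m-m)(\gamma,Y_\gamma)\|^2d\gamma=2\int_\delta^T\mathbb E_{p_t}\|s-\nabla\log p_t\|^2dt. \tag{1}$$

Let $m_\gamma$, $A_\gamma$ and $\kappa_\gamma$ be the mean, covariance and third central moment tensor of $x_0$ given $Y_\gamma$. Differentiating the Gaussian kernel gives
$$\nabla^3\log p_t(x_t)=c_t^3\,\kappa_{\gamma(t)}. \tag{2}$$

### 2.3 Discretization of Backward Process

Take a grid $\gamma(T)=\gamma_0<\dots<\gamma_N=\gamma(\delta)$ with gaps $\ell_k=\gamma_{k+1}-\gamma_k$. Put $\Lambda=\log(\gamma_N/\gamma_0)\le 2T+\log(1/\delta)$. The grid is *geometric* if $\gamma_k=\gamma_0e^{k\Lambda/N}$.

**The Gaussian benchmark.** The Gaussian closest to a law in forward KL has the same mean and covariance. Hence
$$\mathcal G=\sum_{k<N}\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y_{\gamma_{k+1}}-Y_{\gamma_k}\mid Y_{\gamma_k})\,\Big\|\,\mathcal N(\ell_km_{\gamma_k},\ \ell_kI+\ell_k^2A_{\gamma_k})\Big)$$
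is the least path KL error on this grid among schemes with conditionally Gaussian steps. These include EI, SDE-DPM-2, and the source paper's RK-2 and linearized schemes.

**The antithetic scheme.** Fix an integer $L\ge1$ and set
$$\eta=\frac1{8L^2},\qquad J=8L^3,\qquad r_j=(1-\eta)^{J-j-1/2}\quad(j\in\mathbb Z,\ j\le J).$$
Use the nodes $\rho_l=(1-\eta)^{l+1}$, for those $l\ge0$ with $\rho_l\ge1/2$. Lemma B.1 provides weight vectors $a$ and $b$, each with at most $L+1$ nonzero entries and $\ell^1$ norm at most 2. For every polynomial $P$ of degree at most $L$ they satisfy
$$\sum_la_lP(\rho_l)=\frac1\eta\int_{1-\eta}^1P,\qquad\sum_lb_lP(\rho_l)=P(1). \tag{3}$$

A *local step* moves a state $y$ from $\gamma$ to $\gamma+v$ as follows.

1. Define $\hat f(u,x)=\sqrt v\,\hat m(\gamma+uv,\ y+\sqrt v\,x)$ for $u\in[0,1]$.
2. Independently draw $\omega\sim\mathrm{Unif}[1,2]$ and $z,\xi_0,\dots,\xi_J\sim\mathcal N(0,I)$. Put $\tau_l=1-\omega(1-\rho_l)\in[0,1-\eta]$.
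3. Set $w_0=z$, and set $F_j=0$ for $j<0$. For $j=0,\dots,J-1$, compute
$$F_j=\frac12\sum_{l,\pm}b_l\,\hat f\Big(\tau_lr_j^2,\ \tau_lr_jw_j\pm r_j\sqrt{\tau_l(1-\tau_l)}\,\xi_j\Big),\qquad w_{j+1}=w_j+\eta r_{j+1}\sum_la_lF_{j-l}. \tag{4}$$
4. Return $y+\sqrt v\,\big(\sqrt{1-\eta}\,w_J+\sqrt\eta\,\xi_J\big)$.

The sampler starts from $x_T\sim\mathcal N(0,I)$. It crosses $[\gamma_k,\gamma_{k+1}]$ in $L+1$ local steps, which end at $\gamma_k+2^{-i}\ell_k$ for $i=L,\dots,0$. In total it makes $O(NL^5)$ score evaluations.

## 3 Main Results

### 3.1 Result of the Antithetic Scheme

**Assumption 1.** $\mathbb E\|x_0\|^2\le M_2$.

**Assumption 2.** $\int_\delta^T\mathbb E_{p_t}\|s(x,t)-\nabla\log p_t(x)\|^2dt\le\epsilon_0^2$.

**Assumption 3.** $\mathbb E_{p_t}\|\nabla^3\log p_t\|^2\le C_2$ for all $t\in[\delta,T]$.

**Assumption 4.** $\mathrm{KL}(p_0\|G)\le D$ for some Gaussian law $G$, which the sampler does not know.

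**Remark.** Assumption 3 is Assumption 4 of the source paper, which leaves the tensor norm unspecified. We do not need that paper's assumptions on the derivatives of $s$ or on time derivatives of the score. In particular, $s$ may be discontinuous. Point masses have $C_2=0$, which is why we stop at $\delta>0$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. On any grid, let $\mathbf P$ be the law of $(Y_{\gamma_0},\dots,Y_{\gamma_N})$ and let $\hat{\mathbf P}$ be its counterpart for the antithetic scheme. Then*
$$H^2(\mathbf P,\hat{\mathbf P})\lesssim(M_2+d)e^{-2T}+L^9\big(\epsilon_0^2+\mathcal G\big)+2^{-L}\big(NLd+M_2/\delta\big).$$

By data processing, the same bound holds between $p_\delta$ and the law of the rescaled output.

**Theorem 3.2.** *Suppose Assumption 1 holds and the grid is geometric with $N\ge\Lambda$.*

*(a) Let $\mathcal C=\int_\delta^T\sigma_t^4\,\mathbb E_{p_t}\|\nabla^3\log p_t\|^2dt$. Then $\mathcal G\le2\mathcal C\Lambda^2/N^2$. Under Assumption 3, $\mathcal C\le C_2T$.*

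*(b) Under Assumption 4, $\mathcal G\le D\Lambda/N$.*

For a target error $\epsilon\le1/10$, define
$$n_*=\min\big\{\sqrt{C_2}/\epsilon,\ D/\epsilon^2\big\}.$$
If only one of Assumptions 3 and 4 is made, set the other constant to $\infty$.

**Corollary 3.3.** *Let $T=\log(C(M_2+d)/\epsilon)$ and $L=\lceil C\log((M_2+d)(2+n_*)/(\delta\epsilon))\rceil$. If $\epsilon_0\le c\epsilon L^{-9/2}$, the antithetic scheme reaches Hellinger error $\epsilon$ with $O(L^{15}(1+n_*))$ score evaluations.*

**Remark.** This removes the factor $d^{3/2}$ from the source paper's step count, with Hellinger distance in place of KL. If its $C_2$ is read in operator norm, the inequality $\|\cdot\|\le d\|\cdot\|_{\rm op}$ for three-tensors still improves $d^{3/2}$ to $d$.

### 3.2 Result for Arbitrary Samplers

An algorithm may now be randomized and may query $s$ adaptively at any points and any times $t\ge0$. It knows all the parameters, and its other computation is free.

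**Theorem 3.4.** *Let $0<\epsilon_0\le\epsilon\le1/10$, $M_2\ge10d$ and $\min\{d,n_*\}\ge C\log(1/\epsilon)$. Consider all pairs $(p_0,s)$ that satisfy Assumptions 1–4 with $[\delta,T]$ replaced by $[0,\infty)$. Suppose that on each such pair an algorithm makes at most $q$ queries and has output law within Hellinger distance $\epsilon$ of $p_\delta$. Then*
$$q\ge c\,\min\{d,n_*\}\,(\epsilon_0/\epsilon)^2-1 .$$
*This holds even if $p_0$ is promised to be a finite Gaussian mixture.*

**Remark.** Take $\epsilon_0=c\epsilon L^{-9/2}$ and $d\ge n_*$. Then Corollary 3.3 and Theorem 3.4 agree up to powers of $L$, and the optimal cost is
$$\tilde\Theta\big(1+\min\{\sqrt{C_2}/\epsilon,\ D/\epsilon^2\}\big).$$
This is the source paper's regime, in which the output error matches the score error up to logarithms. There, no solver of any order can improve the exponent of $1/\epsilon$ in a dimension-free bound under either assumption. When $d<n_*$, the $\tilde O(d)$ sampler of Chen et al. (2026) is preferable.

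## 4 Proof Sketch

### 4.1 Comparison of Update Schemes

Stored scores do not achieve the benchmark. For $p_0=\mathcal N(0,I)$ we have $\mathcal G=0$. With time step $h=T/N\le1$, SDE-DPM-2 has conditional covariance $(e^{2h}-1)I$, whereas the true one is $(1-e^{-2h})I$. Its path KL error is therefore at least $\frac{Nd}2(e^{-2h}-1+2h)\gtrsim dT^2/N$.

The optimal Gaussian step needs a vector $(I+\Sigma)^{1/2}z$, where $\Sigma$ is a rescaled posterior covariance. Finite differences are a poor way to compute it. Small perturbations amplify the score error, and large ones leave the region where Assumption 2 has force.

Our local step follows the curve
$$w(r)=r\mu+(I+r^2\Sigma)^{1/2}z ,$$
which is the probability flow of $\mathcal N(\mu,\Sigma)$. Each query adds noise to a point of this curve and lowers the signal-to-noise ratio to match, so that it has the correct marginal law. For an affine denoiser, averaging over the two signs cancels the added noise exactly. The weights $b$ then extrapolate back to the desired noise level, and the weights $a$ advance the curve.

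Wang & Zhang (2026) also match perturbations to noise levels, to estimate one covariance-vector product in an independent direction, and they also randomize query times. A matrix square root involves iterated products in dependent, anisotropic directions. Following $w(r)$ keeps all of those queries typical.

### 4.2 Hellinger Distance Decomposition

Let $Z$ have finite second moment and put $U_u=uZ+B_u$. Write $P_u$ for the law of $U_u$ and $f(u,x)=\mathbb E[Z\mid U_u=x]$. When $Z$ is replaced by $\mathcal N(\mu,\Sigma)$, these become
$$\tilde P_u=\mathcal N(u\mu,\ uI+u^2\Sigma),\qquad\tilde f(u,x)=\mu+\Sigma(I+u\Sigma)^{-1}(x-u\mu).$$

**Proposition 4.1.** *Run (4) with any Borel function $\hat f$, and let $Q$ be the law of $\sqrt{1-\eta}\,w_J+\sqrt\eta\,\xi_J$. For every $\mu$ and every $0\preceq\Sigma\preceq I$,*
$$H^2(P_1,Q)\lesssim L^9\Big(\mathrm{KL}(P_1\|\tilde P_1)+\int_0^1\mathbb E_{P_u}\|\hat f-f\|^2du\Big)+2^{-L}(d+\|\mu\|^2).$$

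The algorithm never sees $\mu$ or $\Sigma$. The proof regards the true denoiser as an inaccurate version of the Gaussian one, whose squared error integrates to $2\,\mathrm{KL}(P_1\|\tilde P_1)$. Non-Gaussianity thus becomes a second source of score error. Summing over the steps gives Theorem 3.1.

### 4.3 Lower Bound

We hide mass $\alpha\asymp\epsilon^2$ in random Gaussian components inside an $n$-dimensional Gaussian. Following Wang & Zhang (2026), the components form codebooks of many dyadic sizes, so that finding them takes about $n$ queries when $\epsilon_0\asymp\epsilon$.

A direct bound on the mean squared third derivative is $\alpha n^3$, which is too weak. The third derivative is large only where a hidden component competes with the background. At any given time this involves about a $1/n$ fraction of the hidden mass. We obtain $C_2\lesssim\alpha n^2$, and hence $n\asymp\sqrt{C_2}/\epsilon$.

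## 5 Discussion of VE-SDEs

For $x_t=x_0+\sqrt{2t}\,z$, put $\gamma=1/(2t)$ and $Y_\gamma=\gamma x_t$. This is again the process of Section 2.2, and (1) is unchanged. Starting from $\mathcal N(0,2TI)$ costs at most $M_2/(4T)$ in KL, by convexity.

Theorems 3.1 and 3.2 therefore hold with this initial error, with $\Lambda=\log(T/\delta)$, and with
$$\mathcal C=4\int_\delta^Tt^2\,\mathbb E\|\nabla^3\log p_t\|^2dt .$$
In both parameterizations $\mathcal C=\frac12\int\gamma^2\,\mathbb E\|\kappa_\gamma\|^2d\gamma$. It depends only on the data and the range of signal-to-noise ratios.

## 6 Examples

Every Gaussian has $\mathcal C=0$ and is sampled with polylogarithmically many evaluations.

More generally, let $x_0=G+X$ with $G\sim\mathcal N(0,\Sigma)$. Suppose $X$ is independent of $G$, has finite second moment, and lies in a $k$-dimensional subspace. Neither $\Sigma$ nor the subspace is known.

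Multiply $x_t$ by $(e^{-2t}\Sigma+\sigma_t^2I)^{-1/2}$. The result has the form $X'+z$, where $X'$ lies in a $k$-dimensional subspace with projection $\Pi$. The third derivative of its log-density is the posterior third central moment of $X'$, which is minus that of $\Pi z$. Its mean square is at most $64\,\mathbb E\|\Pi z\|^6\lesssim k^3$.

Undoing the linear map gives $\mathbb E\|\nabla^3\log p_t\|^2\lesssim k^3\sigma_t^{-6}$. Since $\int_\delta^T\sigma_t^{-2}dt=\Lambda/2$, we get $\mathcal C\lesssim k^3\Lambda$. These factor models therefore cost $\tilde O(1+k^{3/2}/\epsilon)$ evaluations, although their intrinsic dimension can be $d$.

## 7 Conclusion and Discussion

When the score error is comparable to the target error, the constant $C_2$ determines the cost of high-dimensional diffusion sampling up to logarithms. So does the KL distance to the nearest Gaussian. One derivative-free sampler is optimal under both assumptions.

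The logarithmic powers are large, and we make no claim of practical efficiency. We do not prove the upper bound in KL divergence. The lower bound weakens when $\epsilon_0\ll\epsilon$, and the optimal dependence on $C_2$ for much more accurate scores remains open.

## A Comparison with Other Solvers

The table omits logarithms. Earlier rows bound KL by $\epsilon^2$, and ours bound $H^2$ by $\epsilon^2$.

| Work | Access | Data assumption | Cost |
|---|---|---|---|
| Source paper, as stated | accurate score and derivatives | $C_2$ and time regularity | $\sqrt{C_2}\,d^{3/2}/\epsilon$ |
| Akhtar et al. (2026) | exact denoiser and Jacobian | radius $R$, bounded signal-to-noise ratio | $R^3/\epsilon$ |
| Chen et al. (2026) | $L^2$ score | second moment | $d$ |
| Wang & Zhang (2026) | $L^2$ score | smoothed law on a cube | $\sqrt d+d\epsilon_0^2/\epsilon^2$ |
| This paper | $L^2$ score | Assumptions 1 and 3 | $1+\sqrt{C_2}/\epsilon$ |
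| This paper | $L^2$ score | Assumptions 1 and 4 | $1+D/\epsilon^2$ |

## B Useful Lemmas

**Lemma B.1.** *Weights satisfying (3) exist, each with at most $L+1$ nonzero entries and $\ell^1$ norm at most 2.*

*Proof.* Every point of $[1/2,1]$ is within $\eta$ of a node. On this interval, Markov's polynomial inequality gives $\|P'\|_\infty\le4L^2\|P\|_\infty$. Hence $\|P\|_\infty\le2\max_l|P(\rho_l)|$.

Both right-hand sides of (3) are bounded in absolute value by $\|P\|_\infty$. The Hahn–Banach theorem therefore gives weights of $\ell^1$ norm at most 2. Minimizing this norm is a linear program with $L+1$ equality constraints, and a basic optimal solution has at most $L+1$ nonzero entries. ∎

**Lemma B.2** (Verdú, 2010). *In the notation of Section 4.2, for every $\Sigma\succeq0$ and $u>0$,*
$$\mathrm{KL}(P_u\|\tilde P_u)=\frac12\int_0^u\mathbb E_{P_v}\|f-\tilde f\|^2dv .$$

*Proof.* The right side is finite, and by Girsanov's theorem it equals the KL divergence between the two path laws. The density of each path law with respect to Wiener measure depends only on the endpoint. ∎

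**Lemma B.3** (Jayram, 2009; Foster et al., 2024). *For two laws of a finite sequence, with conditional kernels $P^{(i)}$ and $Q^{(i)}$,*
$$H^2(P,Q)\le C\sum_i\mathbb E_PH^2\big(P^{(i)}(\cdot\mid\text{past}),\ Q^{(i)}(\cdot\mid\text{past})\big).$$

**Lemma B.4** (Rosenthal's inequality; see Pinelis, 1994). *For independent random vectors $X_i$ in a Hilbert space and $2\le p\le6$,*
$$\mathbb E\Big\|\sum X_i\Big\|^p\lesssim\Big\|\sum\mathbb EX_i\Big\|^p+\Big(\sum\mathbb E\|X_i\|^2\Big)^{p/2}+\sum\mathbb E\|X_i\|^p .$$

## C Proofs for the Main Theorems

### C.1 Proof of Proposition 4.1

Put $\mathsf k=\mathrm{KL}(P_1\|\tilde P_1)$, $\mathsf e=\int_0^1\mathbb E_{P_u}\|\hat f-f\|^2du$ and $e=\hat f-\tilde f$. Lemma B.2 gives
$$\int_0^1\mathbb E_{P_u}\|e\|^2du\le2\mathsf e+4\mathsf k,\qquad H^2(P_u,\tilde P_u)\le\mathsf k\quad(u\le1). \tag{5}$$

**Step 1: polynomial approximation.** Let $w(r)=r\mu+(I+r^2\Sigma)^{1/2}z$, and define
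$$V(\tau,r)=\tilde f(\tau r^2,\tau rw(r))=\mu+\tau r\Sigma(I+\tau r^2\Sigma)^{-1}(I+r^2\Sigma)^{1/2}z .$$
Then $V(1,r)=w'(r)$. For an eigenvalue $\lambda\in[0,1]$ of $\Sigma$, consider two scalar functions.

- For $0<r\le1$, the map $\tau\mapsto\tau r\lambda\sqrt{1+r^2\lambda}/(1+\tau r^2\lambda)$ is holomorphic and uniformly bounded on $|\tau-\frac12|\le1$.
- For $0<R\le r_J$, the map $r\mapsto r\lambda(1+r^2\lambda)^{-1/2}$ is holomorphic and uniformly bounded on $|r-\frac34R|\le\frac12R$, because $\operatorname{Re}r^2>0$ there.

Their degree-$L$ Taylor polynomials have error $O(2^{-L})$ on $[0,1]$ and $[R/2,R]$ respectively. The map $\rho_l\mapsto\tau_l$ is affine and fixes 1, so $\sum_lb_lP(\tau_l)=P(1)$ for $\deg P\le L$. Also $r_{j-l}=\rho_lr_{j+1}$. By (3) and the spectral theorem, for $0\le j<J$,
$$\Big\|\sum_lb_lV(\tau_l,r_j)-w'(r_j)\Big\|\lesssim2^{-L}\|z\|, \tag{6}$$
$$\Big\|w(r_{j+1})-w(r_j)-\eta r_{j+1}\sum_la_lw'(r_{j-l})\Big\|\lesssim\eta r_{j+1}2^{-L}\|z\|. \tag{7}$$

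**Step 2: stability.** Let $\Delta_j=w_j-w(r_j)$. Let $e_{jl\pm}$ be the value of $e$ at the corresponding query in (4). Sums over queries include only those $l$ with $b_l\ne0$, so they have $O(L^4)$ terms in total.

The function $\tilde f$ is affine and 1-Lipschitz in $x$. Its dependence on $\xi_j$ therefore cancels in (4), and (6) gives
$$\|F_j-w'(r_j)\|\le C2^{-L}\|z\|+2\|\Delta_j\|+\sum_{l,\pm}\|e_{jl\pm}\|\qquad(0\le j<J).$$
For $j<0$ the left side is at most $\|\mu\|+\|z\|$. Moreover, $r_0\le2^{-L}$ and $\|\Delta_0\|\le r_0(\|\mu\|+\|z\|)$.

Sum the recursion, using (7), $r_{j+1}\le2r_{j-l}$ and $\sum|a_l|\le2$:
$$\|\Delta_k\|\le\|\Delta_0\|+C2^{-L}\|z\|+4\eta\sum_{-\infty<j<k}r_j\|F_j-w'(r_j)\| .$$
Since $\eta\sum_{j\le k}r_j=r_k\le2$, the discrete Grönwall inequality gives, on every sample path and for all $0\le k\le J$,
$$\|\Delta_k\|\lesssim2^{-L}(\|\mu\|+\|z\|)+\sum_{0\le j<k}\sum_{l,\pm}\eta r_j\|e_{jl\pm}\| . \tag{8}$$

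**Step 3: stopping.** Put $\zeta=\sqrt{\eta/L}$. Let $j_*$ be the first $j\ge0$ with $\|\Delta_j\|>\zeta$, or $J$ if there is none. Define
$$X=\min\{1,\|\Delta_{j_*}\|/\zeta\},\qquad\varphi_j(u,x)=\min\{1,\ L\eta r_j^2\|e(u,x)\|^2\}.$$
Apply (8) at $k=j_*$, use the subadditivity of $\min\{1,\cdot\}$, and apply Cauchy–Schwarz. This yields
$$X^2\lesssim L^34^{-L}(\|\mu\|^2+\|z\|^2)+L^4\sum_{j,l,\pm}\mathbf 1_{j<j_*}\,\varphi_j(\text{query}_{jl\pm}). \tag{9}$$

**Step 4: the law of a query.** Fix $j$, $l$ and a sign, and write $u=\tau_lr_j^2$. Define the *ideal query* by replacing $w_j$ with $w(r_j)$. Given $\omega$, it is Gaussian with mean $u\mu$ and covariance
$$\tau_l^2r_j^2(I+r_j^2\Sigma)+r_j^2\tau_l(1-\tau_l)I=uI+u^2\Sigma .$$
Its law is therefore $\tilde P_u$.

Condition on $\omega,z,\xi_0,\dots,\xi_{j-1}$. These determine $\Delta_j$ and the event $\{j<j_*\}$. On that event, the actual query is the ideal one with $\pm\xi_j$ shifted by a fixed vector of norm at most $\zeta/\sqrt\eta=L^{-1/2}$. Under the shifted law, the likelihood ratio exceeds $\exp(3)$ with probability at most $\exp(-L)$. Since $0\le\varphi_j\le1$,
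$$\mathbb E\big[\mathbf 1_{j<j_*}\varphi_j(\text{query}_{jl\pm})\mid\omega\big]\lesssim\mathbb E_{\tilde P_u}\varphi_j+\exp(-L)\lesssim\mathbb E_{P_u}\varphi_j+\mathsf k+\exp(-L).$$
The second inequality uses (5) and the pointwise bound $\tilde p\le2p+2(\sqrt{\tilde p}-\sqrt p)^2$.

The time $u$ is uniform on a subinterval of $[0,1]$ of length at least $\eta r_j^2$. Hence
$$\mathbb E_\omega\mathbb E_{P_u}\varphi_j\le L\int_0^1\mathbb E_{P_u}\|e\|^2du .$$
Substituting into (9) and using (5),
$$\mathbb EX^2\lesssim L^9(\mathsf e+\mathsf k)+2^{-L}(d+\|\mu\|^2).$$

**Step 5: the output.** Since $r_J^2=1/(1-\eta)$, the vector $\sqrt{1-\eta}\,w(r_J)+\sqrt\eta\,\xi_J$ has law $\tilde P_1$. Condition on all the randomness except $\xi_J$. Joint convexity of $H^2$ gives
$$H^2(\tilde P_1,Q)\le\mathbb E\min\{2,\ \|\Delta_J\|^2/(4\eta)\}\le2\,\mathbb EX^2 .$$
The last step holds because either $X=1$, or $j_*=J$ and $\|\Delta_J\|=\zeta X$. The triangle inequality and (5) complete the proof. ∎

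### C.2 Proof of Theorem 3.1

On the $k$-th grid interval, consider the Gaussian prior $\mathcal N(m_{\gamma_k},A_{\gamma_k})$. After a further observation time $u$, its posterior has covariance and mean
$$\tilde A_u=A_{\gamma_k}(I+uA_{\gamma_k})^{-1},\qquad\tilde m_u=m_{\gamma_k}+\tilde A_u\big(Y_{\gamma_k+u}-Y_{\gamma_k}-um_{\gamma_k}\big). \tag{10}$$
By Lemma B.2, the $k$-th term of $\mathcal G$ is
$$\mathcal G_k=\frac12\int_0^{\ell_k}\mathbb E\|m_{\gamma_k+u}-\tilde m_u\|^2du . \tag{11}$$
Given $Y_{\gamma_k}$, the vector $\tilde m_u$ is the best affine predictor of $x_0$ from the new observation. It is an orthogonal projection, so $\mathbb E\|\tilde m_u\|^2\le M_2$.

Consider a local step from $\gamma_k+u$ to $\gamma_k+u+v$, and condition on the past of the true process. Apply Proposition 4.1 with
$$Z=\sqrt v\,x_0,\qquad\mu=\sqrt v\,\tilde m_u,\qquad\Sigma=v\tilde A_u .$$
In every local step except the first, $v=u$ and so $\Sigma\preceq I$. In the first, Markov's inequality shows that $\Sigma\preceq I$ fails with probability at most $\mathbb E\operatorname{tr}\Sigma\le2^{-L}\ell_kM_2$. On that event we use $H^2\le2$.

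Now take expectations and sum over all local steps.

- Gaussian posteriors update consistently, so Lemma B.2 and (11) show that the KL terms sum to at most $\mathcal G$.
- By (1), the estimation terms sum to at most $2\epsilon_0^2$.
- Since $\sum v\le\gamma_N\le1/(2\delta)$, the remaining terms sum to $O(2^{-L}(NLd+M_2/\delta))$.

By convexity, $\mathrm{KL}(p_T\|\mathcal N(0,I))\le(M_2+d)e^{-2T}$. Apply Lemma B.3 on the refined grid, and then discard the intermediate states. ∎

### C.3 Proof of Theorem 3.2 and Corollary 3.3

**Part (a).** Let $dW=dY-m\,d\gamma$ be the innovation Brownian motion. The stochastic localization equations (Eldan, 2013) are
$$dm=A\,dW,\qquad dA=\kappa\,dW-A^2d\gamma .$$
The central posterior moments of $x_0$ equal those of $-B_\gamma/\gamma$. Thus $A$ and $\kappa$ have all moments bounded for $\gamma\ge\gamma_0$, and the stochastic integrals below are martingales.

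From (10), $d\tilde A=-\tilde A^2du$ and $d\tilde m=\tilde A(dY-\tilde m\,du)$. The differences $R=m-\tilde m$ and $M=A-\tilde A$ vanish at $u=0$ and satisfy
$$dR=M\,dW-\tilde AR\,du,\qquad dM=\kappa\,dW-(AM+M\tilde A)\,du .$$
Since $A,\tilde A\succeq0$, both $\langle R,\tilde AR\rangle$ and $\langle M,AM+M\tilde A\rangle$ are nonnegative. Itô's formula gives
$$\frac d{du}\mathbb E\|R\|^2\le\mathbb E\|M\|^2,\qquad\frac d{du}\mathbb E\|M\|^2\le\mathbb E\|\kappa\|^2 .$$
Integrating and using (11),
$$\mathcal G_k\le\frac14\int_{\gamma_k}^{\gamma_{k+1}}(\gamma_{k+1}-\gamma)^2\,\mathbb E\|\kappa_\gamma\|^2d\gamma .$$
With $h=\Lambda/N\le1$, we have $\gamma_{k+1}-\gamma\le2h\gamma$. Using (2), $|d\gamma|=2c_t^2dt$ and $\gamma/c_t^2=\sigma_t^2$, we obtain
$$\mathcal G\le h^2\int_{\gamma_0}^{\gamma_N}\gamma^2\,\mathbb E\|\kappa_\gamma\|^2d\gamma=2h^2\mathcal C .$$

**Part (b).** We use monotonicity of a relative score, as Conforti et al. (2025) do for the standard Gaussian reference. Write $G=\mathcal N(\mu,\Sigma)$, with posterior mean $m^G_\gamma=(I+\gamma\Sigma)^{-1}(\mu+\Sigma Y_\gamma)$. The process
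$$S_\gamma=(I+\gamma\Sigma)(m_\gamma-m^G_\gamma)=\mathbb E\big[x_0-\mu-\Sigma B_\gamma\mid Y_{[0,\gamma]}\big]$$
is a square-integrable martingale. Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Each function $v_i(\gamma)=\mathbb ES_{\gamma,i}^2$ is nondecreasing. Lemma B.2 and data processing give
$$\sum_i\int_0^\infty\frac{v_i(\gamma)}{(1+\gamma\lambda_i)^2}\,d\gamma\le2D .$$

On the $k$-th interval, use the Gaussian prior with mean $m_{\gamma_k}$ and covariance $\Sigma(I+\gamma_k\Sigma)^{-1}$. Its posterior mean differs from $m_\gamma$ by $(I+\gamma\Sigma)^{-1}(S_\gamma-S_{\gamma_k})$. The KL error of the resulting Gaussian step is at least $\mathcal G_k$. Since $\gamma_k\ge e^{-h}\gamma$ on this interval, Lemma B.2 gives
$$2\mathcal G\le\sum_i\int_0^\infty\frac{v_i(\gamma)-v_i(e^{-h}\gamma)}{(1+\gamma\lambda_i)^2}\,d\gamma\le2(1-e^{-h})D\le 2hD .$$
The middle inequality follows by substituting $\gamma\mapsto e^h\gamma$ in the subtracted integral and using $1+e^h\gamma\lambda_i\le e^h(1+\gamma\lambda_i)$. ∎

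**Corollary 3.3.** Here $T,\Lambda\lesssim L$. Take the geometric grid with $N=\lceil CL^{10}(1+n_*)\rceil$. By Theorem 3.2, each term in Theorem 3.1 is then a small multiple of $\epsilon^2$. ∎

### C.4 Proof of Theorem 3.4

Hidden codebooks were introduced in this setting by Xun & Price (2026). The dyadic sizes, the counting bound (12), the thresholded replies and the final coupling follow Wang & Zhang (2026, Section 3.2), who work with a product of signs. We use a Gaussian background, which contributes nothing to $C_2$ or $D$. Steps 3 and 4 are the additional argument.

**Step 1: construction.** Let $n=\lfloor c_0\min\{d,n_*\}\rfloor$ for a small constant $c_0$. By hypothesis, $n$ is at least a large multiple of $\log(1/\epsilon)$. We work in $\mathbb R^n$. The remaining coordinates are independent standard Gaussians with exact scores.

Put $\alpha=8\epsilon^2$ and $K=\lfloor n/100\rfloor$. For each $j=K+1,\dots,2K$, form a book of $2^j$ words, each with weight $\pi_i=\alpha/(K2^j)$. Draw all the words $\theta_i$ independently from $\mathcal N(0,I)$, and set
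$$p_0=(1-\alpha)\,\mathcal N(0,2I)+\sum_i\pi_i\,\mathcal N(\theta_i,I).$$
Let $\bar p_t=\mathcal N(0,(1+e^{-2t})I)$, and define
$$Z_\theta(t,x)=\frac{\mathcal N(x;e^{-t}\theta,I)}{\bar p_t(x)},\qquad V_i=\pi_iZ_{\theta_i},\qquad R=\frac{p_t}{\bar p_t}=1-\alpha+\sum_iV_i\ge\frac12 .$$
With $\beta=e^{-2t}/(1+e^{-2t})$, we have $g:=\nabla\log Z_\theta=e^{-t}\theta-\beta x$ and $\nabla g=-\beta I$.

Fix $(t,x)$. Since $\mathbb E_\theta Z_\theta=1$, the formula $\tilde{\mathbb E}[\cdot]=\mathbb E_\theta[Z_\theta\,\cdot]$ defines a probability law. It is the posterior of $\theta$ given $x$, and under it $g\sim\mathcal N(0,\beta I)$.

Write $V^{(j)}=\alpha Z_\theta/(K2^j)$. For $\lambda>0$ and $\Phi\ge0$, summing two geometric series gives
$$\sum_i\mathbb E\big[\min\{V_i^2,\lambda^2\}\Phi(g_i)\big]=\frac\alpha K\,\tilde{\mathbb E}\Big[\Phi(g)\sum_j\min\Big\{V^{(j)},\frac{\lambda^2}{V^{(j)}}\Big\}\Big]\le\frac{4\alpha\lambda}K\,\tilde{\mathbb E}\Phi(g). \tag{12}$$

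**Step 2: the score estimate.** Take $\lambda=c_1(\epsilon_0/\epsilon)^2$ for a small constant $c_1\le1$. We may assume $\lambda\ge1/n$, since otherwise the claimed bound is trivial. Call $(t,x)$ *revealing* if $\max_iV_i>\lambda$. By (12), every fixed pair satisfies
$$\Pr_\theta\big[(t,x)\text{ is revealing}\big]\le\frac{4\alpha}{K\lambda}. \tag{13}$$

Let $s=\nabla\log p_t$ at revealing pairs and $s=\nabla\log\bar p_t$ elsewhere. Since $R\ge1/2$,
$$\mathbb E_{p_t}\|s-\nabla\log p_t\|^2\le2\,\mathbb E_{\bar p_t}\|S\|^2,\qquad S=\sum_iV_ig_i\mathbf 1_{V_i\le\lambda}.$$
At fixed $x$, the summands of $S$ are independent. By (12), their total variance is $O(\alpha\lambda\beta)$.

The mean of $S$ is $\alpha\tilde{\mathbb E}[g\psi]$, where $\psi=K^{-1}\#\{j:V^{(j)}\le\lambda\}$. Its squared norm is at most $\alpha^2\beta\,\widetilde{\operatorname{Var}}\,\psi$. The function $\psi$ is within $1/K$ of an $O(1/K)$-Lipschitz function of $\log Z_\theta$. Up to a term depending only on $(t,x)$, we have $\log Z_\theta=-\frac12\|(1-\beta)x-g\|^2$. Therefore
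$$\widetilde{\operatorname{Var}}\,\psi\lesssim\frac{1+\widetilde{\operatorname{Var}}\log Z_\theta}{K^2}\lesssim\frac{\|x\|^2+n}{n^2}.$$

Integrate over $x\sim\bar p_t$ and over $t$, using $\int_0^\infty\beta\,dt\le1$. The expected total squared score error is $O(\alpha\lambda+\alpha^2/n)=O(c_1\epsilon_0^2)$. For small $c_1$, Assumption 2 holds on $[0,\infty)$ with probability at least $0.9$.

**Step 3: the third derivative at a fixed time.** Let $\Gamma_t=\mathbb E_{p_t}\|\nabla^3\log p_t\|^2=\mathbb E_{\bar p_t}\big[R\|\nabla^3\log R\|^2\big]$. We show that
$$\mathbb E_\theta\Gamma_t\lesssim\alpha n^2 . \tag{14}$$

For a positive smooth function $F$, define pointwise
$$\varrho(F)=\max_{1\le k\le3}\|\nabla^kF/F\|^{1/k},\qquad\mathcal J(F)=F\varrho(F)^6 .$$
The product and chain rules give
$$\|\nabla^3\log F\|\lesssim\varrho(F)^3,\qquad\varrho(F_1F_2)\le\varrho(F_1)+\varrho(F_2),\qquad\varrho(1/F)\lesssim\varrho(F).$$
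Also $\varrho(F_1+F_2)\le\max\{\varrho(F_1),\varrho(F_2)\}$. The functional $\mathcal J$ is convex and positively homogeneous in $(F,\nabla F,\nabla^2F,\nabla^3F)$, so it is subadditive. Finally,
$$\varrho(Z_\theta)^2\lesssim\Psi:=\|g\|^2+n,\qquad\tilde{\mathbb E}\Psi^3\lesssim n^3 .$$
Fix $x$ and consider two cases.

*Case 1: some $V_i>1$.* Write $Z_i=Z_{\theta_i}$ and $R_{-i}=R-V_i$. Since $\log Z_i$ is quadratic, dividing $R$ by $Z_i$ does not change $\nabla^3\log R$. Since $\mathcal J$ vanishes on constants,
$$R\|\nabla^3\log R\|^2\lesssim Z_i\,\mathcal J(\pi_i+R_{-i}/Z_i)\le Z_i\,\mathcal J(R_{-i}/Z_i)\lesssim\mathcal J(R_{-i})+R_{-i}\Psi_i^3 .$$
The function $R_{-i}$ is independent of $\theta_i$. It satisfies $\mathbb ER_{-i}\le1$ and, by subadditivity, $\mathbb E\mathcal J(R_{-i})\lesssim\alpha n^3$. Apply (12) with threshold 1. The contribution of this case is at most
$$C\sum_i\mathbb E\big[\mathbf 1_{V_i>1}\Psi_i^3\big]\lesssim\alpha n^3/K\lesssim\alpha n^2 .$$

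*Case 2: all $V_i\le1$.* Now $\nabla^kR$ equals $S_k:=\sum_i\mathbf 1_{V_i\le1}\nabla^kV_i$. Since $R\ge1/2$,
$$\mathcal J(R)\lesssim\sum_{k=1}^3\|S_k\|^{6/k}.$$
Apply Lemma B.4 to $S_k$ with $p=6/k$. By (12), its last two terms are at most constant multiples of $(\alpha n^k/K)^{3/k}$ and $\alpha n^3/K$. Both are $O(\alpha n^2)$.

For the first term, $\mathbb ES_k=\alpha\tilde{\mathbb E}[\psi\,\mathrm{He}_k]$, where $\psi\in[0,1]$ is defined as before with threshold 1. Here $\mathrm{He}_k=\nabla^kZ_\theta/Z_\theta$ is the $k$-th Hermite tensor of $g\sim\mathcal N(0,\beta I)$. For every symmetric unit tensor $E$, we have $\tilde{\mathbb E}\langle E,\mathrm{He}_k\rangle^2=k!\beta^k$. Hence $\|\mathbb ES_k\|\lesssim\alpha$.

Both cases contribute $O(\alpha n^2)$ uniformly in $x$, which proves (14).

**Step 4: uniformity in time.** Let $\Omega$ be the event that every word has norm at most $3\sqrt n$. There are fewer than $2^{2K+1}$ words, so $\Pr(\Omega)\ge1-e^{-n}$. The words remain independent given $\Omega$.

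On $\Omega$, each Gaussian component $\phi$ of $p_t$ satisfies $\varrho(\phi)^2\lesssim\|x\|^2+n$. The same holds for any mixture $p$ of such components and for each ratio $\phi/p$. Along a differentiable family of these mixtures,
$$\dot\Gamma=\int\dot p\,\|\nabla^3\log p\|^2+2\int p\,\big\langle\nabla^3\log p,\ \nabla^3(\dot p/p)\big\rangle . \tag{15}$$
We use (15) in two ways.

First, replace one word by another in the same ball, interpolating the densities linearly. Then $\dot p=\pi_i(\phi'-\phi)$, and
$$|\dot\Gamma|\lesssim\pi_i\int(\phi+\phi')(\|x\|^2+n)^3\lesssim\pi_in^3 .$$
Since $\sum\pi_i^2\le\alpha^22^{-K}$, McDiarmid's bounded-differences inequality gives, for each $t$,
$$\Pr\big[\Gamma_t>\mathbb E[\Gamma_t\mid\Omega]+\alpha\ \big|\ \Omega\big]\le\exp(-c2^K/n^6).$$

Second, vary $\nu=e^{-t}\in(0,1]$. Each component has $\partial_\nu\phi=\chi\phi$, where $\chi$ is a polynomial of degree at most two in $x$. This polynomial and its derivatives have norm $O(\|x\|^2+n)$. Thus (15) gives $|\partial_\nu\Gamma|\lesssim n^4$.

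Take a net in $\nu$ of mesh $\alpha/n^4$, which has at most $e^n$ points. By a union bound and (14), with probability at least $0.9$ the event $\Omega$ holds and
$$\sup_{t\ge0}\Gamma_t\lesssim\alpha n^2 .$$
On $\Omega$, the second moment is at most $10d$, and convexity gives $\mathrm{KL}(p_0\|\bar p_0)\lesssim\alpha n$. For small $c_0$, Assumptions 1, 3 and 4 follow.

**Step 5: the mass that must be found.** Let $\mathcal A=\{x:(\delta,x)\text{ is revealing}\}$. Draw $\theta\sim\mathcal N(0,I)$ and then $x\sim\mathcal N(e^{-\delta}\theta,I)$. At time $\delta$,
$$\log Z_\theta=\tfrac n2\log(1+e^{-2\delta})-\tfrac12\|x-e^{-\delta}\theta\|^2+\tfrac12(1-\beta)\|x\|^2 .$$
This has mean at least $0.06n$ and variance at most $2n$. Meanwhile $\log(1/\pi_i)\le0.03n$ for every word.

By Chebyshev's inequality, a draw from the $i$-th component has $V_i\le1$ with probability $O(1/n)$, averaged over the words. By Markov's inequality, $p_\delta(\mathcal A)\ge\alpha/2=4\epsilon^2$ with probability at least $0.9$.

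**Step 6: conclusion.** With probability at least $1/2$ over the words, the pair $(p_0,s)$ is admissible and $p_\delta(\mathcal A)\ge4\epsilon^2$. For any two laws, $|\sqrt{P(\mathcal A)}-\sqrt{Q(\mathcal A)}|\le H(P,Q)$. The algorithm's output therefore lies in $\mathcal A$ with overall probability at least $\epsilon^2/2$.

Run the algorithm again with the same internal randomness, but with the score $\nabla\log\bar p_t$. Its queries and its output are now independent of the words. Regard the output as one more pair, at time $\delta$. If none of these at most $q+1$ pairs is revealing, the two runs coincide and the output is outside $\mathcal A$. By (13),
$$\frac{\epsilon^2}2\le(q+1)\,\frac{4\alpha}{K\lambda}.$$
Hence $q+1\ge K\lambda/64\ge c\min\{d,n_*\}(\epsilon_0/\epsilon)^2$. ∎
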